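# Limits of multilinear amplification for greedy oracles and $p$-systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reductions that improve on the greedy algorithm by calling it repeatedly. Building on work of Badanidiyuru and Vondrák, Chekuri and Quanrud showed that $\ell$ successive calls to a greedy-type oracle of strength $\alpha$ give a fractional $\left(1-(1+\alpha/\ell)^{-\ell}\right)$-approximation for monotone submodular maximization. These calls cost their parallel algorithm a factor of $1/\varepsilon$ in depth. We show that, for every fixed $\alpha<1$ and $\ell$, this ratio is exactly optimal among algorithms that see the constraint only through the oracle. This holds even if each call is replaced by a round of polynomially many calls and the objective is an explicit coverage function. For $\alpha\le 1/2$ and $\ell\ge2$, the same ratio is optimal for algorithms that output a convex combination of $\ell$ independent sets after polynomially many greedy and independence queries, in any number of rounds. Finally, for $p$-systems with fixed $p>1$, an algorithm with polynomially many value and independence queries needs a combination of $\Omega(1/\sqrt\varepsilon)$ sets to reach $1-e^{-1/p}-\varepsilon$.

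## 1 Introduction

The greedy algorithm is the basic tool for maximizing a monotone submodular function $f$ over an independence system $(\mathcal N,\mathcal I)$. Its ratio is $1/2$ for matroids and $1/(p+1)$ for $p$-systems [FNW78]. One can do better by settling for a point $x\in\operatorname{convex}(\mathcal I)$, valued by the multilinear extension $F$ of $f$. This is the route to the optimal ratio $1-1/e$ for matroids [CCPV11]. (Definitions are collected in Appendix A.)

Badanidiyuru and Vondrák [BV14] found that a few runs of greedy, on auxiliary functions derived from $F$, already produce such a point. Chekuri and Quanrud [CQ19, Section 4] isolated this step as a reduction that works for any set system, and named it *multilinear amplification*. They apply it to a parallel greedy algorithm with $O(\varepsilon^{-2}\log^2 n)$ adaptive rounds, where $n=|\mathcal N|$.

The reduction has two costs. Its $O(1/\varepsilon)$ calls are sequential, which raises the adaptivity to $O(\varepsilon^{-3}\log^2n)$. Its output is spread over $O(1/\varepsilon)$ independent sets, and outside of matroids it is not clear how to merge them without giving up the gain. We ask whether a better reduction could avoid either cost.

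We first fix the model. The analysis in [CQ19] duplicates the elements so that the oracle's answer is disjoint from the competing set. We build the duplicates into the definition, which only asks more of the oracle. Give each element $e$ a twin $e'$, and write $X'$ for the twins of a set $X$. A **query** is a normalized submodular function $g$ on $\mathcal N\cup\mathcal N'$ that is invariant under swapping any element with its twin. It need not be monotone or nonnegative. An **$\alpha$-greedy oracle** answers with a random set $S\in\mathcal I$ such that
$$\mathbb E[g(S)]\ \ge\ \alpha\,\mathbb E[g_S(X')]\qquad\text{for all }X\in\mathcal I.\tag{1}$$
The oracle may keep count of the rounds and queries it has served.

An **amplifier** is a randomized algorithm that knows $f$ and $\alpha$, has unlimited computation, and learns about $\mathcal I$ only through $\operatorname{poly}(n)$ queries to such an oracle. It outputs a point $x$. The value of $x$ is $F(x)$ if $x\in\operatorname{convex}(\mathcal I)$, and $0$ otherwise. With $\ell$ queries, multilinear amplification has expected value at least $\rho(\alpha,\ell)\,\mathrm{OPT}$, where $\mathrm{OPT}=\max_{X\in\mathcal I}f(X)$ and
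$$\rho(\alpha,\ell)=1-\left(1+\frac\alpha\ell\right)^{-\ell}.$$
This expression looks like the by-product of a particular step size and a particular choice of auxiliary function. Our first result is that it cannot be improved, even with parallel queries.

**Theorem 1.1.** *Fix $\alpha\in(0,1)$, an integer $\ell\ge1$, and $\delta>0$. For every amplifier that makes its queries in $\ell$ rounds, there are arbitrarily large independence systems, each with an $\alpha$-greedy oracle, on which its expected value is at most $(\rho(\alpha,\ell)+\delta)\,\mathrm{OPT}$. The objective $f$ is the rank function of a partition matroid.*

So in the worst case, a round of polynomially many queries is worth no more than one query. As $\ell$ grows, we have
$$\rho(\alpha,\ell)=1-e^{-\alpha}-(1+o(1))\frac{\alpha^2e^{-\alpha}}{2\ell}.$$
Hence $(1+o(1))\,\alpha^2e^{-\alpha}/(2\varepsilon)$ rounds are necessary and sufficient for the ratio $1-e^{-\alpha}-\varepsilon$.

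The same function governs the number of sets in the output. The range of $\alpha$ below includes the greedy guarantee for $p$-matchoids for every $p\ge2$.

**Theorem 1.2.** *Fix $\alpha\in(0,1/2]$, an integer $\ell\ge2$, and $\delta>0$. Consider an amplifier that may use any number of rounds and may also make $\operatorname{poly}(n)$ independence queries, but whose output must be a convex combination of at most $\ell$ independent sets. There are arbitrarily large instances, with the same objective $f$, on which its expected value is at most $(\rho(\alpha,\ell)+\delta)\,\mathrm{OPT}$.*

**Remark.** On a $p$-system, the actual greedy algorithm satisfies a stronger inequality than (1), with $\alpha=1/p$:
$$\mathbb E[g(S)]\ge\alpha\,\mathbb E[w_S(X)]\quad\text{for all }X\in\mathcal I,\qquad\text{where }w_S(X)=\sum_{e\in X}g_{S-e}(e).\tag{2}$$
The oracles in both theorems satisfy (1) on every query. With probability $1-o(1)$, every query that the amplifier makes is also answered in accordance with (2).

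The hard systems above are general independence systems. The two theorems therefore limit the reduction, and say nothing about algorithms that use the span oracle of a matroid or matchoid. For $p$-systems we can drop the black-box assumption, at the price of a weaker bound.

**Theorem 1.3.** *Fix a real $p>1$ and an integer $\ell\ge1$. Consider a randomized algorithm for monotone submodular maximization over $p$-systems that makes $\operatorname{poly}(n)$ value and independence queries, and outputs at most $\ell$ independent sets and a convex combination $x$ of them. On some instance,*
$$\mathbb E[F(x)]\le\left(1-e^{-1/p}-\frac{p-1}{150\,p^3\ell^2}\right)\mathrm{OPT}.$$

For $p$-systems, then, the number of sets needed for $1-e^{-1/p}-\varepsilon$ is between $\Omega(1/\sqrt\varepsilon)$ and $O(1/\varepsilon)$. We leave this gap open.

### 1.1 Overview of techniques

We focus on Theorem 1.1. The elements are colored, $f$ counts colors, and the optimum is a hidden set $T$ with one random element of each color. The oracle does not reveal $T$. In each round it opens a new *pool*, which holds a geometrically distributed number of random elements of each color, with mean slightly above $\alpha$.

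The geometric distribution is used twice. Because it is memoryless, one pass through a new pool meets the greedy guarantee against $T$, whatever the query. Its generating function also shows that a pool taken with weight $u$ misses a given color with probability about $1/(1+\alpha u)$. Thus $\ell$ independent pools of total weight $1$ miss it with probability at least about $(1+\alpha/\ell)^{-\ell}$.

The difficulty is that (1) must hold against every independent set, including the pools that the amplifier has already seen. A query can reward an old pool and the unseen elements at once, which forces the oracle to answer with a blend. Blends are independent sets too, so later queries can target them. We cannot allow arbitrary blends, since a careful blend of pools has almost no repeated colors.

We therefore give each pool element a random label with $\ell$ symbols, and allow only blends that are defined by labels. Labels are unrelated to colors, so these blends are no better than convex combinations. The oracle spends one symbol per round, so it always has fresh randomness with which to imitate any competitor. The minimax theorem turns these imitations into a single randomized answer that works against all competitors.

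### 1.2 Further discussion and related work

The closest earlier result is due to Feldman, Harshaw and Karbasi [FHK17]. They showed that $1-e^{-1/p}$ cannot be beaten on $p$-extendible systems with polynomially many queries, even by fractional solutions. This corresponds to $\ell=\infty$. They point out that their method does not distinguish fractional from integral solutions. We are not aware of earlier lower bounds for amplification that depend on $\ell$.

Losses of order $1/\ell$ are known for other resources. Li, Liu and Vondrák [LLV20] proved one for rounds of value queries, and Hajiaghayi, Mittal and Monemizadeh [HMM26] proved one for passes over a stream. A call to greedy may itself take many such rounds or passes, and these bounds determine the loss only up to a constant factor. In convex optimization, there are analogous bounds on the sparsity of Frank–Wolfe iterates [Jag13].

Bruggmann and Zenklusen [BZ17] used hidden feasible sets to show that a linear optimization oracle does not suffice for integral submodular maximization. Konrad, Naidu and Steward [KNS23] studied how well a few calls to a maximal matching oracle can approximate a maximum matching.

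Two ingredients have clear precedents. Our use of a memoryless distribution was suggested by the online welfare instance of Kapralov, Post and Vondrák [KPV13], in which agents drop out at random. The objective in Theorem 1.3 is a standard function with a hidden optimum, in the style of [NW78, MSV08].

**Organization:** Section 2 introduces pools and the procedure that scans them. Section 3 proves Theorem 1.1, and Section 4 proves Theorems 1.2 and 1.3. The concentration arguments are deferred to Section 5.

**Notation:** We write $S+e$ for $S\cup\{e\}$, $S-e$ for $S\setminus\{e\}$, $g_S(X)$ for $g(S\cup X)-g(S)$, and $x(A)$ for $\sum_{e\in A}x_e$. An event holds **with high probability** if its failure probability is smaller than every inverse polynomial in $n$. We take union bounds over polynomially many such events without comment.

## 2 Geometric pools

Through Section 4.1, we fix a constant $a\in(\alpha,1)$ and let $\gamma=\alpha/a$, so that $\alpha<\gamma<1$. We let $q$ be large and set $\beta=\lceil q^{3/4}\rceil$.

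The ground set has $q$ **colors** with $q$ elements each, and $f(S)$ is the number of colors that meet $S$. Then
$$F(x)=\sum_{\text{colors }\omega}\Big(1-\prod_{e\in\omega}(1-x_e)\Big),$$
which is monotone and $1$-Lipschitz in the $\ell_1$ norm. The hidden set $T$ has one uniformly random element of each color. It will always be independent, so $\mathrm{OPT}=q$.

A **pool** is a random list of **entries**. For each color it has $K$ entries, where $\Pr[K=j]=a^j/(1+a)^{j+1}$ for $j\ge0$. Each entry names a uniformly random element of its color and carries a uniformly random **label** in $[m]^r$, for constants $m$ and $r$. All these choices are independent. A **cell** is the set of entries of one pool that have a given label.

We also regard $T$ as a list with one entry per color. When a set of entries is used as a set of elements, we mean the elements that it names.

The variable $K$ has mean $a$ and satisfies
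$$\Pr[K>j]=a\Pr[K=j],\qquad \mathbb E\big[(1-u)^K\big]=\frac1{1+au}\quad\text{for }u\in[0,1].\tag{3}$$
By the second identity, keeping each entry independently with probability $\lambda$ leaves a geometric number of entries with mean $a\lambda$.

The oracle builds its answers with the procedure in Figure 1. The input is a query $g$, a list $L$ of pools, a set $O$ of **offered** entries of $L$, and an integer $b$. Let $s_1,s_2,\dots$ be the elements of $\mathcal N$ chosen by unconstrained greedy on $g$, with a fixed rule for ties, stopping when no marginal value is positive. We take $b$ to be at most the length of this sequence.

> **scan**$(g,L,O,b)$
>
> 1. Set $B\gets\{s_1,\dots,s_b\}$, $\ S\gets B$, and $\theta\gets\max\{0,\ \max_{e\in\mathcal N\setminus B}g_B(e)\}$. The *current price* of an element $e$ is $\theta$ if $e\in S$, and $\max\{0,g_S(e)\}$ otherwise.
> 2. For each color $\omega$ in turn:
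>    - (a) Go through the entries of $L$ of color $\omega$, pool by pool. Give each entry the current price of its element $e$. If the entry is in $O$ and $g_S(e)>0$, add $e$ to $S$.
>    - (b) *(For the analysis only.)* Give each entry of color $\omega$ in $T$, or in a pool outside $L$, the current price of its element.
> 3. Return $S$.
>
> *Figure 1: Taking the heaviest elements and then scanning the offered entries.*

All prices lie in $[0,\theta]$ by submodularity. For a set $A$ of entries, let $\pi(A)$ be the sum of their prices. Let $\Delta_j$ be the marginal value of $s_j$ when greedy chose it. Then $\Delta_j\ge\theta$ for $j\le b$, and we set
$$H=\sum_{j\le b}(\Delta_j-\theta)=g(B)-b\theta\ \ge 0.$$
Call an entry of $L$ a **repeat** if an earlier entry of $L$ names the same element.

**Lemma 2.1.** *Let $S$ be the output of* scan.

1. *If $L$ has $\tau$ repeats, then $g(S)\ge H+\theta|B\setminus O|+\pi(O)-\theta\tau$.*
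2. *If $X\subseteq P\cup A$ for a set $P$ of elements and a set $A$ of entries, then $w_S(X)\le H+\theta|P|+\pi(A)$.*

*Proof.* For the first part, $g(S)$ equals $H+\theta|B\setminus O|+\theta|B\cap O|$ plus the gains in step 2, which are nonnegative. Consider an offered entry that is not a repeat. If its element is in $B$, then its price is $\theta$, and it is paid for by the term $\theta|B\cap O|$. Otherwise its price equals the gain at that entry. Each repeat has price at most $\theta$.

For the second part, let $e\in X$. If $e=s_j\in B$, then $g_{S-e}(e)\le(\Delta_j-\theta)+\theta$, and every entry naming $e$ has price $\theta$. If $e\notin B$, then by submodularity $g_{S-e}(e)$ is at most $\theta$ and at most the price of any entry naming $e$. We sum these bounds over $X$. ∎

Next we compare the prices of different sets. Suppose that $L$ consists of a constant number of **old** pools, possibly none, followed by one **new** pool $R$. The **history** consists of the old pools, the first $t$ symbols of each of their labels for some $t<r$, and the query $g$.

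We assume that, given the history, the remaining symbols, the pool $R$, any later pools, and $T$ are still independent with their original distributions. An **old class** is the set of entries of one old pool whose labels begin with a given string of length $t$. It is a union of $m^{r-t}$ cells.

**Lemma 2.2.** *Fix $b$, and let $O$ be the union of a fixed collection of cells of $L$. With high probability, each of the following holds up to an additive error of $\theta q^{2/3}$.*

1. *$\pi(D)=m^{t-r}\,\pi(C)$ for each cell $D$ in an old class $C$.*
2. *$\pi(D)=m^{-r}\,\pi(R)$ for each cell $D$ of $R$ or of a later pool.*
3. *$a\,\pi(T)=\pi(R)$.*

*Proof.* Fix a color $\omega$, and condition on the history and on all the data of the earlier colors. Write $\pi_\omega$ for the part of $\pi$ that comes from color $\omega$. We show that each identity holds in expectation for $\pi_\omega$.

The price of an entry of $L$ is set before the scan asks whether that entry is offered. So the price is independent of the part of the entry's own label that is not in the history. This gives the first identity, and the second for the cells of $R$.

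For the third identity, condition also on the labels of the old entries of color $\omega$. Let $\lambda$ be the fraction of the cells of $R$ that are offered. The offered entries of $R$ of color $\omega$ name independent uniform elements, and their number $J$ is geometric with mean $a\lambda$. Only offered entries change $S$. Let $\mu_j$ be the expected price of a uniform element of $\omega$ after $j$ such entries have been scanned. We have
$$\lambda\,\mathbb E[\pi_\omega(R)]\overset{(a)}=\mathbb E[\pi_\omega(O\cap R)]\overset{(b)}=\sum_{j\ge0}\Pr[J>j]\,\mu_j\overset{(c)}=a\lambda\sum_{j\ge0}\Pr[J=j]\,\mu_j\overset{(d)}=a\lambda\,\mathbb E[\pi_\omega(T)]$$
by (a) the identity for the cells of $R$, (b) independence of $J$ from the named elements, (c) equation (3), and (d) the fact that the entry of $T$ is uniform and is priced after the last entry of $R$.

This proves the third identity when $\lambda>0$. When $\lambda=0$, both of its sides have expectation $a\mu_0$.

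Finally, a cell $D$ of a later pool is independent of the scan and has $am^{-r}$ entries of color $\omega$ in expectation. So $\mathbb E[\pi_\omega(D)]=am^{-r}\,\mathbb E[\pi_\omega(T)]=m^{-r}\,\mathbb E[\pi_\omega(R)]$.

The error in each identity is therefore a martingale indexed by the colors. If $\theta=0$, it vanishes. Otherwise, divide it by $\theta$. Each increment is then bounded by the number of entries of that color in a constant number of lists, so Lemma 5.1 applies. ∎

We will choose $b$ after seeing $O$. To **scan with budget** $\beta'$, take the largest $b$ with $|B\setminus O|\le\beta'$. Either $|B\setminus O|=\beta'$, or the greedy sequence is exhausted and $\theta=0$. In both cases $\theta|B\setminus O|=\theta\beta'$.

There are at most $n+1$ values of $b$, so Lemma 2.2 applies to this choice as well. With high probability $L$ has $O(q^{2/3})$ repeats (see Section 5), and then Lemma 2.1 gives
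$$g(S)\ \ge\ H+\theta\beta'+\pi(O)-O(\theta q^{2/3}).\tag{4}$$

The last lemma of this section bounds the value of any point that is assembled from cells. It is proved in Section 5.

**Lemma 2.3.** *For any $\ell$ pools, the following holds with high probability. Give each of their cells $D$ an arbitrary weight $\xi_D\in[0,1]$, and let $u=m^{-r}\sum_D\xi_D$. If $x\in[0,1]^{\mathcal N}$ satisfies $x_e\le\sum_{D\ni e}\xi_D$ for all $e$, then $F(x)\le q\,\rho(au,\ell)+o(q)$.*

## 3 Rounds of greedy

In this section we prove Theorem 1.1. The oracle prepares several candidate answers and chooses among them with the following lemma.

**Lemma 3.1.** *Let $Z$ be a polytope and $Y$ a finite set of vectors, such that for every $z\in Z$ some $y\in Y$ has $y\ge\gamma z$. Given any nonnegative vectors $v^y$ for $y\in Y$, there is a distribution on $Y$ with $\mathbb E\langle y-\gamma z,v^y\rangle\ge0$ for all $z\in Z$.*

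*Proof.* The payoff $\langle y-\gamma z,v^y\rangle$ is affine in $z$, and for each $z$ some $y$ makes it nonnegative. The claim follows from the minimax theorem. ∎

### 3.1 The independence system

Choose $a$ close enough to $\alpha$ that $\rho(a,\ell)\le\rho(\alpha,\ell)+\delta/2$. Let $r=\ell$, and let $m\ge\ell/(1-\gamma)$ be an integer. Draw $T$ and pools $R_1,\dots,R_\ell$. A set $X$ is independent if either

- $X\subseteq T$, or
- $X\subseteq P\cup A$, where $|P|\le\beta$ and $A$ is a union of at most $m^\ell$ cells.

The cells may come from different pools. Each pool has $m^\ell$ cells, so an independent set may use one pool's worth of cells.

### 3.2 The oracle

We first describe an **ideal oracle**. In round $i$ it uses only the pools $R_1,\dots,R_i$ and the first $i$ symbols of their labels. It never uses $T$. A query made in round $i$ therefore meets the assumptions of Lemma 2.2, with old pools $R_1,\dots,R_{i-1}$, new pool $R_i$, and $t=i-1$.

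The **classes** of round $i$ are the old classes and the whole pool $R_i$. Give each old class $C$ the weight $\kappa_C=m^{1-i}$, and give $R_i$ the weight $1$. The weights sum to $i$. Let
$$Z=\Big\{z\in[0,1]^{\text{classes}}:\ \sum_C\kappa_Cz_C\le1\Big\},$$
and let $Y$ be the set of points of $Z$ whose coordinates are multiples of $1/m$. For $z\in Z$, rounding each coordinate of $\gamma z$ up to a multiple of $1/m$ gives a point of $Y$, because $\gamma+i/m\le1$.

On a query $g$, the ideal oracle does the following.

1. For each $y\in Y$, let $O^y$ contain, from each class $C$, the entries whose $i$th symbol is at most $my_C$.
2. For each $y\in Y$, scan $R_1,\dots,R_i$ with offered set $O^y$ and budget $\beta$. Let $S^y$ be the output, and let $v^y_C=\pi(C)$ for each class $C$.
3. Draw $y$ from a distribution given by Lemma 3.1, and return $S^y$.

The set $O^y$ is a union of $m^\ell\sum_C\kappa_Cy_C\le m^\ell$ cells. Hence $S^y\in\mathcal I$.

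**Lemma 3.2.** *With high probability, the ideal oracle satisfies (2) on every query of the amplifier. The expectations in (2) are over the draw of $y$.*

*Proof.* Fix a query in round $i$. Assume that (4) and Lemma 2.2 hold for all of its scans. Let $X\in\mathcal I$, and write $X\subseteq P\cup A$, where $|P|\le\beta$ and $A$ is either $T$ or a union of at most $m^\ell$ cells. We associate with $A$ a point $z\in Z$ that does not depend on $y$.

If $A=T$, let $z$ be the unit vector of the class $R_i$. Otherwise, for each old class $C$, let $z_C$ be the fraction of the cells of $C$ that $A$ uses. Let $z_{R_i}$ be $m^{-\ell}$ times the number of cells that $A$ uses from $R_i,\dots,R_\ell$. Every cell of $A$ contributes $m^{-\ell}$ to $\sum_C\kappa_Cz_C$, so $z\in Z$.

Fix $y$, and let $S$, $H$, $\theta$ and $\pi$ refer to its scan. By Lemma 2.2, up to errors of $O(\theta q^{2/3})$,
$$\pi(O^y)=\langle y,v^y\rangle,\qquad \alpha\,\pi(A)=\begin{cases}\gamma\langle z,v^y\rangle&\text{if }A=T,\\ \alpha\langle z,v^y\rangle&\text{otherwise.}\end{cases}$$
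We have
$$\begin{aligned}
g(S)-\alpha\,w_S(X)
&\overset{(a)}\ge(1-\alpha)(H+\theta\beta)+\pi(O^y)-\alpha\,\pi(A)-O(\theta q^{2/3})\\
&\overset{(b)}\ge(1-\alpha)(H+\theta\beta)+\langle y-\gamma z,v^y\rangle-O(\theta q^{2/3})\\
&\overset{(c)}\ge\langle y-\gamma z,v^y\rangle
\end{aligned}$$
by (a) inequality (4) and Lemma 2.1, (b) the estimates above and $\alpha\le\gamma$, and (c) $H\ge0$, $\alpha<1$ and $\beta\ge q^{3/4}$. The last expression has nonnegative expectation by Lemma 3.1. ∎

The **real oracle** computes the ideal oracle's distribution and checks whether it satisfies (2). If so, it samples from that distribution. If not, or if it is queried after round $\ell$, it returns a set $S$ that maximizes $g$ over $\mathcal I$. Such a set satisfies (1), since $g(S)\ge0$ and
$$g_S(X')\le g(X')=g(X)\le g(S).$$
So the real oracle is $\alpha$-greedy for every outcome of the construction. By Lemma 3.2, a run with the real oracle coincides with a run with the ideal oracle with high probability.

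### 3.3 Putting it together

*Proof of Theorem 1.1.* Let $x$ be the output of the amplifier when it is run with the ideal oracle. Then $x$ is independent of $T$, so $\mathbb E[x(T)\mid x]=\|x\|_1/q$.

With high probability every cell has $am^{-\ell}q+O(q^{2/3})$ entries, and then every point of $\operatorname{convex}(\mathcal I)$ has $\ell_1$ norm at most $2q$. By Markov's inequality, with probability $1-o(1)$, either $x\notin\operatorname{convex}(\mathcal I)$ or
$$x(T)\le\sqrt q.\tag{5}$$

Suppose that $x\in\operatorname{convex}(\mathcal I)$ and that (5) holds. Write $x$ as a convex combination of independent sets. Discard the sets that are contained in $T$, and discard the part $P$ of every other set. This removes mass at most $\sqrt q+\beta=o(q)$.

Let $\xi_D$ be the total coefficient of the remaining sets that use the cell $D$. Then $\sum_D\xi_D\le m^\ell$. Lemma 2.3 with $u\le1$ gives $F(x)\le q\,\rho(a,\ell)+o(q)$.

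The exceptional events have probability $o(1)$, and $F$ never exceeds $q$. So the expected value with the real oracle, averaged over the construction, is at most $(\rho(a,\ell)+o(1))\,q$. For large $q$, some fixed outcome of the construction gives the theorem. ∎

**Remark.** For linear $g$, condition (1) says that the oracle is an $\alpha$-approximate linear optimizer in expectation. Theorem 1.1 therefore also applies to variants of continuous greedy that access the constraint through rounds of approximate linear optimization.

## 4 Sparse convex combinations

### 4.1 Greedy oracles

We now prove Theorem 1.2. The oracle opens a new pool for every query. We can no longer let an independent set blend many pools, since one such set would have value close to $(1-e^{-\alpha})q$. Instead, an independent set uses part of one pool, and may trade the rest of that pool for a smaller number of arbitrary elements. The exchange rate is good enough for the oracle, and too poor to help the amplifier.

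*Proof of Theorem 1.2.* Choose $a\in(\alpha,0.505]$ with $\rho(a,\ell)\le\rho(\alpha,\ell)+\delta/2$. Let $r=1$, and let $m\ge1/(1-\gamma)$ be an integer. Draw $T$ and pools $R_1,\dots,R_M$, where $M=\operatorname{poly}(n)$ is at least $\ell$ and bounds the number of queries.

For $\lambda\in\{0,1/m,\dots,1\}$, let $R_j(\lambda)$ be the entries of $R_j$ with label at most $\lambda m$, and let
$$\beta_\lambda=\beta+\lceil(1-\lambda)a^2q\rceil.$$
A set $X$ is independent if $X\subseteq T$, or if $|X\setminus R_j(\lambda)|\le\beta_\lambda$ for some $j$ and $\lambda$. With high probability, every independent set of the second kind has
$$|X|\le\beta+aq+O(q^{2/3}).\tag{6}$$

*Greedy queries.* On the $i$th greedy query, the ideal oracle uses only $R_i$. For each $\lambda$, it scans $R_i$ with offered set $R_i(\lambda)$ and budget $\beta_\lambda$. Each output is independent. To this scan it associates the vectors
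$$y=(\lambda,1-\lambda),\qquad v^y=\big(\pi(R_i),\ a^2q\theta\big).$$
Let $Z=\{(u,1-u):u\in[0,1]\}$. The interval $[\gamma u,\,1-\gamma(1-u)]$ has length $1-\gamma\ge1/m$, so it contains an allowed value of $\lambda$. Hence Lemma 3.1 applies, and the oracle chooses among the scans with the resulting distribution.

By (4) and Lemma 2.2 with no old pools, with high probability each scan satisfies
$$g(S)\ge H+\theta\beta+\langle y,v^y\rangle-O(\theta q^{2/3}).$$
For $X\subseteq T$, Lemmas 2.1 and 2.2 give
$$\alpha\,w_S(X)\le\alpha H+\gamma\,\pi(R_i)+O(\theta q^{2/3}).$$
For any other $X\in\mathcal I$, Lemma 2.1 with $P=X$, together with (6), gives
$$\alpha\,w_S(X)\le\alpha(H+\theta\beta)+\gamma\,a^2q\theta+O(\theta q^{2/3}).$$
Thus $g(S)-\alpha w_S(X)\ge\langle y-\gamma z,v^y\rangle$, with $z=(1,0)$ in the first case and $z=(0,1)$ in the second. Taking expectations proves (2). We define the real oracle as in Section 3.2.

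*Independence queries.* In the ideal run, after $i$ greedy queries, we declare $X$ independent if $|X|\le\beta_0$, or if $|X\setminus R_j(\lambda)|\le\beta_\lambda$ for some $j\le i$ and some $\lambda$.

If this answer is wrong, then $X$ is independent and $\beta_0<|X|\le2q$. Moreover, $X$ is contained in $T$ or shares at least $\beta_0-\beta_{1/m}=\Omega(q)$ elements with a later pool. But $X$ is chosen independently of $T$ and of the later pools, and its expected overlap with each of them is at most $2$. By Lemma 5.1, all the answers are correct with high probability. So the real and ideal runs again coincide with high probability, and we may assume (5).

*The value.* Let $x$ be a convex combination of at most $\ell$ independent sets. Discard those that are contained in $T$. Let the remaining sets $X_h$ have coefficients $\nu_h$, and let $j_h$ and $\lambda_h$ witness the independence of $X_h$. Let $u=\sum_h\nu_h\lambda_h\le1$.

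The parts $X_h\setminus R_{j_h}(\lambda_h)$ have total mass at most $(1-u)a^2q+o(q)$. The rest of $x$ is assembled from the cells of at most $\ell$ pools. Lemma 2.3 holds with high probability for all of the at most $M^\ell$ choices of pools. Hence
$$F(x)\le q\left(\rho(au,\ell)+(1-u)a^2\right)+o(q).$$
The derivative in $u$ of the expression in parentheses is $a(1+au/\ell)^{-\ell-1}-a^2$. It is nonnegative on $[0,1]$ provided that $a(1+a/\ell)^{\ell+1}\le1$. For $\ell=2$, the left side is at most $0.505\cdot1.2525^3<1$. For $\ell\ge3$, it is at most $ae^{4a/3}<1$.

So the maximum is at $u=1$, and $F(x)\le q\,\rho(a,\ell)+o(q)$. We finish by averaging, as in Section 3.3. ∎

### 4.2 Beyond black boxes

We turn to Theorem 1.3. In a $p$-system the algorithm can keep any part of a solution and extend it, so we use a different construction. The ground set is split into groups, and every independent set that the algorithm can find must short-change one group. A combination of $\ell$ sets cannot spread this deficit evenly over $2\ell$ or more groups.

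Let
$$d=\max\Big\{2\ell,\ \Big\lceil\frac p{p-1}\Big\rceil+1\Big\},\qquad c_0=\frac1{2p},\qquad c_1=\frac1p\Big(1+\frac1{2(d-1)}\Big).$$
Then $d\le3\ell p/(p-1)$, $\ c_0<c_1\le1$, and $(d-1)c_1+c_0=d/p$.

The ground set consists of groups $G_1,\dots,G_d$ with $k^2$ elements each, where $k$ is large. Let $T_j$ be a uniformly random $k$-subset of $G_j$. For a set $X$, we call $X_j=X\cap G_j$ its $j$th **part**. The part is **$c$-light** if $|X_j|\le\lceil ck\rceil$ or $X_j\subseteq T_j$.

A set is independent if all its parts are $c_1$-light and at least one part is $c_0$-light. This family is closed under subsets and contains $\bigcup_jT_j$.

**Lemma 4.1.** *The independent sets form a $p$-system.*

*Proof.* Let $A$ be a maximal independent subset of a set $X$, and let $A^*$ be any independent subset of $X$. Let $\sigma_j=(p|A_j|-|A^*_j|)/k$. We must show that $\sum_j\sigma_j\ge0$. Since $|A_j^*|\le\min\{k,|X_j|\}$, we have two bounds.

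- (i) If $|A_j|\ge c_1k$, then $\sigma_j\ge pc_1-1=\frac1{2(d-1)}$.
- (ii) If $A_j=X_j$, then $\sigma_j\ge(p-1)|A_j|/k$.

If every group falls under (i) or (ii), we are done. Otherwise some group $h$ has $|A_h|<c_1k$ and an element $e\in X_h\setminus A$. All parts of $A+e$ are $c_1$-light. By the maximality of $A$, none of them is $c_0$-light.

It follows that $|A_j|\ge c_0k$ for all $j$, and that $A_h$ is the only $c_0$-light part of $A$. In particular, $h$ is the only group that falls under neither (i) nor (ii). We have $\sigma_h\ge pc_0-1=-\frac12$. Each of the other $d-1$ groups has
$$\sigma_j\ge\min\Big\{\frac1{2(d-1)},\ \frac{p-1}{2p}\Big\}=\frac1{2(d-1)},$$
so the sum is nonnegative. ∎

We now define the objective. Fix a small constant $\eta<\min\{c_0,1/e\}$. Let $\psi(v)=e^{-v}$ for $v\le\eta$, and $\psi(v)=e^{-\eta}(1+\eta-v)$ for $\eta\le v\le1$. The function $\psi$ is positive, decreasing and convex, and $\psi(v)\le e^{-v}$. Let
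$$f(X)=\sum_{j=1}^d\min\left\{1-\eta,\ \ 1-e^{-|X_j\setminus T_j|/k}\,\psi\!\left(\frac{|X_j\cap T_j|}k\right)\right\}.$$
Both partial derivatives of $1-e^{-u}\psi(v)$ are nonnegative and nonincreasing in $u$ and in $v$. Truncation preserves monotonicity and submodularity, so $f$ is normalized, monotone and submodular. Also $\mathrm{OPT}=f(\bigcup_jT_j)=(1-\eta)d$.

*Proof of Theorem 1.3.* Say that $X$ is **revealing** if some part has $|X_j|\le k\ln(1/\eta)$ and $|X_j\cap T_j|>\eta k$. A fixed set is revealing with probability at most $d\,2^{k\ln(1/\eta)}k^{-\eta k}$. If $X$ is not revealing, then
$$f(X)=\sum_j\min\{1-\eta,\ 1-e^{-|X_j|/k}\},$$
and the lightness of each part is decided by its size alone.

Consider the ideal run, in which all queries are answered by these rules. It does not depend on the sets $T_j$. With high probability, none of its queries is revealing, nor is any of its output sets, nor is a random set sampled from its output $x$. So the ideal run agrees with the real run with high probability. By Jensen's inequality,
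$$\mathbb E[F(x)]\le\mathbb E\Big[\sum_j\big(1-e^{-x(G_j)/k}\big)\Big]+o(1).$$

Assign each output set to a group in which it has at most $\lceil c_0k\rceil$ elements. Let $\nu_j$ be the total coefficient of the sets assigned to group $j$. Then $x(G_j)/k\le t_j+1/k$, where
$$t_j=c_1-(c_1-c_0)\nu_j=\frac1p-(c_1-c_0)\Big(\nu_j-\frac1d\Big).$$
The numbers $t_j$ lie in $[0,1]$ and have average $1/p$. We have
$$\begin{aligned}
\frac1d\sum_j(1-e^{-t_j})
&\overset{(a)}\le1-e^{-1/p}-\frac{(c_1-c_0)^2}{2ed}\sum_j\Big(\nu_j-\frac1d\Big)^2\\
&\overset{(b)}\le1-e^{-1/p}-\frac{(c_1-c_0)^2}{2ed}\Big(\frac1\ell-\frac1d\Big)\\
&\overset{(c)}\le1-e^{-1/p}-\frac{p-1}{48e\,p^3\ell^2}
\end{aligned}$$
by (a) Taylor expansion at $1/p$, since the second derivative of $1-e^{-t}$ is at most $-1/e$ on $[0,1]$, (b) Cauchy–Schwarz, since the $\nu_j$ sum to $1$ and at most $\ell$ of them are nonzero, and (c) $c_1-c_0\ge\frac1{2p}$ and $2\ell\le d\le3\ell p/(p-1)$.

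Since $48e<150$, the theorem follows for small enough $\eta$, large enough $k$, and some fixed choice of the sets $T_j$. ∎

## 5 Details regarding concentration

All the concentration bounds for pools come from one inequality.

**Lemma 5.1.** *Let $W_1,\dots,W_q$ be martingale differences. Suppose that for every integer $h\ge2$, the moments $\mathbb E|W_i|^h$ are bounded by a constant that does not depend on $i$ or $q$. Then $|\sum_iW_i|\le q^{2/3}$ with high probability.*

*Proof.* Burkholder's inequality [Bur73] states that
$$\mathbb E\Big|\sum_iW_i\Big|^h\le C_h\,\mathbb E\Big(\sum_iW_i^2\Big)^{h/2}$$
for a constant $C_h$. By convexity, the right side is $O(q^{h/2})$. Markov's inequality then bounds the failure probability by $O(q^{-h/6})$, for every $h$. ∎

A geometric variable has finite moments of all orders, and different colors are independent. So Lemma 5.1 applies, after centering, to the size of a cell, to the number of entries of a pool that name elements of a fixed set, and to the number of repeats in a constant number of pools. The expected number of repeats is $O(1/q)$ per color. Hence there are $O(q^{2/3})$ repeats with high probability.

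*Proof of Lemma 2.3.* First fix the weights $\xi$, and let each entry inherit the weight of its cell. For a color $\omega$, let $Q_\omega\in[0,1]$ be the product of $1-\xi$ over its entries. If $\omega$ has no repeats, then it contributes at most $1-Q_\omega$ to $F(x)$.

Let $u_j$ be the average weight of the cells of the $j$th pool, so that $\sum_ju_j=u$. We have
$$\mathbb E[Q_\omega]\overset{(a)}=\prod_{j=1}^\ell\mathbb E\big[(1-u_j)^K\big]\overset{(b)}=\prod_{j=1}^\ell\frac1{1+au_j}\overset{(c)}\ge\Big(1+\frac{au}\ell\Big)^{-\ell}$$
by (a) independence of the pools and the labels, (b) equation (3), and (c) the AM–GM inequality. Lemma 5.1 and the bound on repeats give $F(x)\le q\,\rho(au,\ell)+O(q^{2/3})$ with high probability.

The number of cells is constant, so this holds simultaneously for all weights that are multiples of $1/q$. For general weights, round each one up to such a multiple. This preserves the hypothesis on $x$ and increases $u$ by at most $\ell/q$. ∎

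## A Preliminaries

### A.1 Submodular functions and constraints

A set function $f$ is **normalized** if $f(\emptyset)=0$. It is **monotone** if $f(S)\le f(U)$ whenever $S\subseteq U$. It is **submodular** if $f_S(e)\ge f_U(e)$ whenever $S\subseteq U$ and $e\notin U$. Its **multilinear extension** $F(x)$ is the expected value of $f$ on a set that contains each element $e$ independently with probability $\min\{x_e,1\}$. For monotone submodular $f$, the function $F$ is monotone and its marginal values are nonincreasing in every coordinate. In particular, it is concave along nonnegative directions.

An **independence system** is a nonempty family $\mathcal I$ that is closed under subsets. It is a **$p$-system** if $|A^*|\le p|A|$ whenever $A$ and $A^*$ are maximal independent subsets of the same set. Matroids are $1$-systems, and $p$-matchoids are $p$-systems.

### A.2 Greedy and its amplification

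We recall the known upper bounds in our notation.

Inequality (2) implies (1). Indeed, by submodularity and the symmetry of $g$,
$$g_S(X')\le\sum_{e\in X}g_{S-e}(e')=w_S(X).$$

Greedy on a $p$-system satisfies (2) with $\alpha=1/p$, by the usual charging argument [FNW78, CCPV11]. Let $S_i$ be its first $i$ choices, and let $\Delta_1\ge\Delta_2\ge\dots>0$ be its gains. Charge $e\in X$ to the first step $i$ at which $e\in S_i$ or $S_i+e\notin\mathcal I$. Then $g_{S-e}(e)\le\Delta_i$, and an element that is never charged has $g_S(e)\le0$. At most $pi$ elements are charged to the first $i$ steps, so $w_S(X)\le p\,g(S)$.

Multilinear amplification [BV14, CQ19] starts from $x_0=0$. In step $i$ it submits the query $g(U)=F(x_{i-1}+\chi_U/\ell)-F(x_{i-1})$, where $\chi_U$ counts the copies of each element in $U$. On the answer $S$, it sets $x_i=x_{i-1}+\chi_S/\ell$. For an optimal set $X$, we have
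$$\mathbb E[F(x_i)-F(x_{i-1})]\overset{(a)}\ge\alpha\,\mathbb E[F(x_i+\chi_X/\ell)-F(x_i)]\overset{(b)}\ge\frac\alpha\ell\big(\mathrm{OPT}-\mathbb E[F(x_i)]\big)$$
by (a) inequality (1), and (b) concavity and monotonicity. So the expected gap to $\mathrm{OPT}$ shrinks by a factor of $1+\alpha/\ell$ in each step, and $\mathbb E[F(x_\ell)]\ge\rho(\alpha,\ell)\,\mathrm{OPT}$.
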